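# Continuous Policy and Value Iteration for Drift Control with Small Noise and Its Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the convergence time of the continuous policy-value iteration of Feng and Wang depends on the state noise $\sqrt{2\nu}$, for entropy-regularized drift control at a fixed temperature. For a family of smooth one-dimensional problems with quadratic control cost and Gaussian initial policy, we find the exact order, as $\nu\to0$, of the time needed to reach a fixed accuracy. The order is decided by the map from control to drift. The time is bounded if this map has no critical point. It is of order $\nu^{-(1-2/k)}$ if the Langevin dynamics must cross a critical point of odd order $k\ge3$, and of order $1/(\nu\ln(1/\nu))$ if it must cross a dead zone. We also prove the upper bound $O(1/\nu)$ in every dimension, for smooth bounded drifts and smooth bounded perturbations of a quadratic cost, provided the optimal policy satisfies a logarithmic Sobolev inequality uniformly in $\nu$. The examples satisfy this condition, so the worst case in this class is determined up to one logarithm.

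**Keywords.** Hamilton-Jacobi-Bellman equation; Policy iteration; Relaxed control; Langevin dynamics; Vanishing viscosity; Lower bounds.

**MSC codes.** 93E20, 93E35, 60H10, 35B25

## 1. Introduction

Entropy-regularized stochastic control [18] leads to a Hamilton-Jacobi-Bellman (HJB) equation whose optimal feedback is a Gibbs measure. Classical policy iteration alternates between forming a Gibbs measure and evaluating it, and its convergence for nondegenerate diffusions is studied in [10, 12]. Feng and Wang [5] replace the alternation by a single flow. At each state the control follows a Langevin dynamics for the current Hamiltonian, while the value follows a parabolic equation for the current policy. They prove policy improvement and, under a monotonicity condition, exponential convergence of the value at the discount rate. The improvement rate is expressed as a discounted Fisher information in [6], and [4] obtains contraction for classical controls under a small-gain condition.

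These works assume uniformly elliptic state noise, but the rate in [5] does not involve the ellipticity constant. We ask whether a rate independent of the noise survives without the monotonicity condition and, if not, how much is lost. The question matters when the system is nearly deterministic, or when the noise is an artificial viscosity, as in the schemes of [2].

Related results do not answer it. Wasserstein policy gradient flows for Markov decision processes converge under a logarithmic Sobolev inequality along the whole trajectory [15, 19]. In the present setting, the perturbation argument behind such an inequality loses a factor exponential in the gradient of the value iterate. The mirror flows of [1, 13] use a different policy update and nondegenerate noise. The small-viscosity analysis in [7] concerns Newton iterations.

We show that the iteration can slow down polynomially, with an exponent set by the Langevin update. In our examples an agent on the line must move against a current to reach a reward. The control $u$ produces the drift $a(u)$, for instance
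$$a(u)=\tanh\big((u-1)^k-1\big),\qquad k=1,3,5,\dots$$
For every small fixed accuracy, the convergence time has exact order
$$1\quad(k=1),\qquad\quad \nu^{-(1-2/k)}\quad(k=3,5,\dots),\qquad\quad \frac1{\nu\ln(1/\nu)}\quad(a\text{ constant near }u=1).$$
This is Theorem 5.2. The drift, the reward, the discount rate, the temperature and the initial policy do not depend on $\nu$, and the optimal value function is Lipschitz uniformly in $\nu$.

Heuristically, the value iterate forms a front of width $\nu$, where its gradient is of order $1/\nu$. Under such a gradient the control needs time $\nu^{2/k}$ to cross a critical point of order $k\ge3$. The front therefore advances at speed $\nu^{1-2/k}$. The proof does not construct a travelling wave. It combines policy improvement with two-sided passage estimates for an inhomogeneous Langevin dynamics.

Theorem 4.1 shows that little worse can happen. For smooth bounded drift control with a confining quadratic cost, in any dimension, a $\nu$-uniform logarithmic Sobolev inequality for the optimal policy alone gives convergence time $O(1/\nu)$. We do not know whether the remaining logarithm in the worst case can be removed, and we do not treat controlled diffusion coefficients.

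The example is a continuous relative of the RiverSwim problem [17]. Slow propagation of improvements along a chain of states is a known source of lower bounds for finite decision processes [3, 11]. For a constant force and $k=3$, the passage time through a degenerate critical point is the classical noisy saddle-node scale [14]. To our knowledge, the resulting convergence times for the coupled iteration, and the matching upper bounds, are new.

Section 2 introduces the control problem, and Section 3 the iteration. Section 4 proves the general upper bound. Section 5 constructs the examples and determines their convergence times.

## 2. Relaxed Stochastic Control Problem

Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$. For densities $\mu,\mu'$ we write $\mu(\phi)=\int\phi\,\mu\,du$ and
$$\mathrm{KL}(\mu|\mu')=\mu\Big(\ln\frac\mu{\mu'}\Big),\qquad \mathcal I(\mu|\mu')=\mu\Big(\Big|\nabla\ln\frac\mu{\mu'}\Big|^2\Big).$$
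Fix $\beta>0$ and $0<\nu\le1/2$. Under a relaxed control $\pi$, the state in $\mathbb R^d$ and the objective are
$$dX_t=\pi_t\big(b(X_t,\cdot)\big)dt+\sqrt{2\nu}\,dW_t,\qquad J(x,\pi)=\mathbb E_x\int_0^\infty e^{-\beta t}\Big[\pi_t\big(g(X_t,\cdot)\big)-\mathrm{KL}(\pi_t|\gamma)\Big]dt,$$
and $V=\sup_\pi J(\cdot,\pi)$. This is the problem of [5] with temperature $\lambda=1$ and reward $f=g+\ln\gamma$. The quadratic term $\ln\gamma$ makes the Gibbs measures normalizable, which a bounded reward would not do. We denote the initial policy of the iteration by $\pi_0(x,u)$.

**Assumption 2.1.** The functions $b$, $g$, $u\cdot\nabla_ub$, $u\cdot\nabla_ug$ and $\ln(\pi_0/\gamma)$ do not depend on $\nu$. They are smooth on $\mathbb R^d\times\mathbb R^n$ and bounded together with all their derivatives.

Define
$$h(x,p)=\ln\gamma\big(e^{g(x,\cdot)+b(x,\cdot)\cdot p}\big),\qquad \Gamma_{x,p}=e^{g+b\cdot p-h(x,p)}\gamma .$$
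The function $h$ is convex and globally Lipschitz in $p$, with $\nabla_ph=\Gamma_{x,p}(b)$. For every density $\mu$,
$$0\le\mathrm{KL}(\mu|\Gamma_{x,p})=h(x,p)-\mu(g+b\cdot p)+\mathrm{KL}(\mu|\gamma).\tag{2.1}$$
By standard semilinear theory and verification, $V$ is the unique solution in $C_b^\infty$ of
$$\nu\Delta V+h(x,\nabla V)=\beta V,\tag{2.2}$$
and the optimal policy is $\pi^*(x)=\Gamma_{x,\nabla V(x)}$.

We use the Gaussian logarithmic Sobolev inequality [8] with the Holley-Stroock perturbation lemma [9]. If $\mu'$ is proportional to $e^\phi\gamma$ with $\phi$ bounded, then
$$\mathrm{KL}(\mu|\mu')\le\tfrac12e^{\operatorname{osc}\phi}\,\mathcal I(\mu|\mu')\qquad\text{for all }\mu.\tag{2.3}$$

## 3. Policy and Value Iterations

In the iteration of [5], $\pi_\tau(x)$ is the law of
$$du^x_\tau=\Big[-u^x_\tau+\nabla_u\big(g+b\cdot\nabla v^\tau(x)\big)(x,u^x_\tau)\Big]d\tau+\sqrt2\,dB_\tau,\qquad u_0^x\sim\pi_0(x).\tag{3.1}$$
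With the mean drift $m=\pi_\tau(b)$ and the cost $K=\mathrm{KL}(\pi_\tau|\gamma)$, the value iterate solves
$$\partial_\tau v=\nu\Delta v+m\cdot\nabla v+\pi_\tau(g)-K-\beta v,\qquad v^0=J(\cdot,\pi_0).\tag{3.2}$$
By the Feynman-Kac formula, $v^\tau$ is the value of using $\pi_{(\tau-t)_+}$ at physical time $t$, as in [5, Definition 3.1]. Set
$$w=\partial_\tau v,\qquad \mathcal L=\partial_\tau-\nu\Delta-m\cdot\nabla+\beta .$$
The first identity in (3.3) below is the policy improvement property of [5, Proposition 3.3], in the form given in [6, Lemma 5].

**Proposition 3.1.** *Under Assumption 2.1, the system (3.1)–(3.2) has a unique global solution for which $v$, $\partial_\tau v$, $\partial_\tau^2v$ and their $x$-derivatives are continuous and bounded on bounded time intervals. It satisfies*
$$\mathcal Lw=\mathcal I(\pi_\tau|\Gamma_{x,\nabla v}),\qquad \mathcal L(V-v)=\mathrm{KL}(\pi_\tau|\pi^*).\tag{3.3}$$
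*Moreover $w\ge0$ and $v^\tau\le V$.*

*Proof.* Replace $\nabla v^\tau(x)$ in (3.1) by a continuous path $p_\tau$. Put $\Phi=g+b\cdot p_\tau$ and $\mathcal O=\Delta_u-u\cdot\nabla_u$. The ratio $\rho=\pi_\tau/\gamma$ solves
$$\partial_\tau\rho=\mathcal O\rho-\nabla_u\Phi\cdot\nabla_u\rho-(\mathcal O\Phi)\rho .$$
By Assumption 2.1, $\nabla_u\Phi$ and $\mathcal O\Phi$ are bounded with all their derivatives in $(x,u)$. The Feynman-Kac formula therefore bounds $\rho$, $1/\rho$ and the derivatives of $\rho$ in $x$, $u$ and the path $p$, uniformly for bounded paths and times. It also gives
$$0\le K\le\ln\sup_u\rho\le C+C\int_0^\tau(1+|p_t|)dt .$$
Thus $m\cdot p+\pi_\tau(g)-K$ is a smooth nonanticipating functional of $(x,p)$, with linear growth in $\sup|p|$.

The heat semigroup maps $C_b$ to $C_b^1$ with norm $O(t^{-1/2})$ for small $t$. Picard iteration in Duhamel's formula and Gronwall's inequality give a unique global solution with values in $C^1_b$. The semigroup gains $3/2$ Hölder derivatives with an integrable singularity, and the nonlinearity loses one. Since $v^0\in C_b^\infty$, iteration bounds all $x$-derivatives. The equations then give the $\tau$-derivatives.

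For a frozen vector $p$, the Fokker-Planck equation gives
$$\partial_\tau\mathrm{KL}(\pi_\tau|\Gamma_{x,p})=-\pi_\tau\Big(\nabla_u\ln\frac{\pi_\tau}{\Gamma_{x,p}}\cdot\nabla_u\ln\frac{\pi_\tau}{\Gamma_{x,\nabla v}}\Big).\tag{3.4}$$
Differentiate (3.2), and use (2.1) and (3.4) at $p=\nabla v$. This gives the first identity in (3.3). The second follows from (2.1) and (2.2). At $\tau=0$ we have $w=0$ and $v\le V$, so the maximum principle gives the two inequalities. ∎

The error $\|V-v^\tau\|_\infty$ is therefore nonincreasing.

**Definition 3.2.** The convergence time at accuracy $\varepsilon>0$ is
$$T_\nu(\varepsilon)=\inf\{\tau\ge0:\ \|V-v^\tau\|_\infty\le\varepsilon\}.$$

**Remark 3.3.** Condition (MC I) in [5, Assumption 5.1] compares two runs of the iteration and yields $|v^\tau-\tilde v^\tau|\le e^{-\beta\tau}|v^0-\tilde v^0|$. Both runs have $w=0$ at $\tau=0$, so at that time the condition reads $\beta(v^0-\tilde v^0)^2\le0$. It thus fails when a suboptimal run is compared with the optimal one. Our lower bounds do not contradict that estimate. They show that no bound independent of $\nu$ holds in general once the condition is dropped.

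## 4. Convergence Analysis

The next bound uses a logarithmic Sobolev inequality only at the optimum. An exponential change of variable of Cole-Hopf type absorbs the difference between the current and the optimal Hamiltonian.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $L,\alpha>0$ satisfy*
$$|\nabla_u(b\cdot p)|\le L|p|,\qquad 2\alpha\,\mathrm{KL}(\mu|\pi^*(x))\le\mathcal I(\mu|\pi^*(x))$$
*for all $x,u,p$ and $\mu$. Put $E_0=\|V-v^0\|_\infty$ and $t_*=(\ln4)/\beta+4/\alpha$. Then*
$$\|V-v^\tau\|_\infty\le2E_0\exp\Big(\frac{L^2E_0}{\alpha\nu}\Big)\,2^{-\tau/t_*}.\tag{4.1}$$

*Proof.* Let $z=V-v\ge0$. The logarithmic gradients of $\pi^*$ and $\Gamma_{x,\nabla v}$ differ by at most $L|\nabla z|$. By (3.3),
$$2\alpha\,\mathcal Lz\le\mathcal I(\pi_\tau|\pi^*)\le2\,\mathcal Lw+2L^2|\nabla z|^2 .$$
Put $\ell=\alpha\nu/L^2$ and $F=e^{z/\ell}-1$. Since $F\le(z/\ell)e^{z/\ell}$,
$$\alpha\ell\,\mathcal LF\le(1+F)\big(\alpha\,\mathcal Lz-L^2|\nabla z|^2\big)\le(1+F)\,\mathcal Lw .$$

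Fix $\tau_0$ and let $M=\sup_xF(\tau_0,x)$. For $\tau\ge\tau_0$ we have $F\le M$ and $\mathcal Lw\ge0$. Hence the function
$$(1+M)w-\alpha\ell\big(F-Me^{-\beta(\tau-\tau_0)}\big)$$
is a supersolution for $\mathcal L$. It is nonnegative at $\tau_0$, and so remains nonnegative. If $\tau\ge\tau_0+(\ln4)/\beta$ and $F(\tau,x)\ge M/2$, it follows that
$$-\partial_\tau F=\frac{(1+F)w}\ell\ge\frac{1+F}{1+M}\cdot\frac{\alpha M}4\ge\frac{\alpha M}8 .$$
Therefore $\sup_xF(\tau_0+t_*,x)\le M/2$. Iterating gives
$$z\le\ell F\le2^{1-\tau/t_*}\,\ell\,(e^{E_0/\ell}-1)\le2^{1-\tau/t_*}E_0e^{E_0/\ell}.\qquad∎$$

**Corollary 4.2.** *Under Assumption 2.1, suppose that $\alpha$ can be chosen independently of $\nu$. This is the case if $\sup_\nu\|\nabla V\|_\infty<\infty$. Then $T_\nu(\varepsilon)\le C\big(\nu^{-1}+\ln(1/\varepsilon)\big)$ for $\varepsilon\le1$, with $C$ independent of $\nu$ and $\varepsilon$.*

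*Proof.* We have $\beta E_0\le2\|g\|_\infty+\sup_x\mathrm{KL}(\pi_0(x)|\gamma)$, so (4.1) gives the bound. The sufficient condition follows from (2.3). ∎

## 5. Examples

From now on $d=n=1$, $\beta=1$ and $\pi_0=\gamma$.

**Definition 5.1.** An *actuator* is a nondecreasing function $a$ such that $a'$ is a Schwartz function, $a(\pm\infty)=\pm1$ and $a(1)\le-1/2$. It has *order* $k\in\{1,3,5,\dots\}$ if $a'>0$ on $\mathbb R\setminus\{1\}$ and $a'(u)/|u-1|^{k-1}$ has a finite positive limit at $u=1$. It has *order $\infty$*, or a dead zone, if $a'=0$ near $u=1$.

The function $\tanh((u-1)^k-1)$ is a real-analytic actuator of order $k$. For every actuator,
$$\mu(\{u\le1\})\ge\tfrac34\quad\Longrightarrow\quad\mu(a)\le-\tfrac18.\tag{5.1}$$
In particular $\gamma(a)\le-1/8$.

Fix $\theta$ such that $a$ has mean at least $1/2$ under $\mathcal N(\theta,1)$, and fix $G\ge e^6(4+\theta^2)$. Let $g=g(x)$ be smooth and nondecreasing, with $g=0$ on $(-\infty,2]$ and $g=G$ on $[3,\infty)$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$, strictly decreasing on $[1,2]$, and equal to $0$ on $[2,\infty)$. The drift is
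$$b(x,u)=\chi(x)a(u)+1-\chi(x).$$
Assumption 2.1 holds, $|b|\le1$, and $b$ is nondecreasing in $x$. The initial mean drift $m_0=\chi\gamma(a)+1-\chi$ has a unique zero $x_*\in(1,2)$. To the left of $x_*$ it points away from the reward.

Define
$$R_k(P)=\begin{cases}P,&k=1,\\ P^{2/k},&3\le k<\infty,\\ \ln P,&k=\infty,\end{cases}\qquad\qquad \Theta_k(\nu)=\frac1{\nu R_k(1/\nu)} .$$
Constants $c,C>0$ may depend on $a,\chi,g$, but never on $\nu$.

**Theorem 5.2.** *Consider the above problem with an actuator of order $k\in\{1,3,5,\dots,\infty\}$.*

*(i) $V(0)\ge2$ and $0\le V'\le2G+\theta^2$. In particular, Corollary 4.2 applies.*

*(ii) There is $c>0$ such that $v^\tau(0)\le64\,G\,e^{-1/(32\nu)}$ for all $\tau\le c\,\Theta_k(\nu)$.*

*(iii) For every $\varepsilon\in(0,1]$ there is $C_\varepsilon$ such that, for all sufficiently small $\nu$,*
$$c\,\Theta_k(\nu)\le T_\nu(\varepsilon)\le C_\varepsilon\,\Theta_k(\nu).$$

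For $k=\infty$, the theorem shows that the factor $1/\nu$ in the exponent of (4.1) cannot be replaced by any $o\big(1/(\nu\ln(1/\nu))\big)$. Large finite $k$ exclude every smaller power of $1/\nu$, with strictly increasing analytic actuators. For $k\ge3$, the limits $\tau\to\infty$ and $\nu\to0$ of $v^\tau(0)$ cannot be interchanged.

### 5.1. The inhomogeneous Langevin dynamics

At a fixed state, (3.1) takes the form
$$du_t=\big(-u_t+q_t\,a'(u_t)\big)dt+\sqrt2\,dB_t,\qquad u_0\sim\gamma,$$
with $q_t=\chi(x)v^t_x(x)$. In this subsection $q\ge0$ is any continuous deterministic function, and $\mu_t$ is the law of $u_t$.

Let $\xi$ be the stationary Ornstein-Uhlenbeck process obtained by setting $q=0$, with the same noise and initial value. Then
$$0\le u_t-\xi_t\le\|a'\|_\infty\int_0^tq_s\,ds.\tag{5.2}$$
Also $\frac d{dt}\mu_t(a)=q_t\,\mu_t(a'^2)+\mu_t(a''-ua')$. Hence, for every time interval $I$,
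$$\int_Iq_t\,\mu_t(a'^2)\,dt\le C(1+|I|).\tag{5.3}$$

The next two lemmas identify $1/R_k(P)$ as the time in which a force of size $P$ can reverse the mean drift.

**Lemma 5.3** (Slow passage). *There is $A\ge1$ with the following property. If $P\ge3$, $\omega=AR_k(P)$ and $q_t\le Pe^{-\omega(\tau-t)}$ on $[0,\tau]$, then $\mu_\tau(a)\le-1/8$.*

*Proof.* By (5.1) it suffices to show $\mathbb P(u_\tau\le1)\ge3/4$. Recall that $\mathbb P(\xi_t\le0.9)>0.81$. For $k=1$ we have $\int_0^\tau q\le1/A$, so (5.2) gives the claim for large $A$.

For $k\ge3$ let $t_0=(\tau-\omega^{-1}\ln P)_+$. Then $\int_0^{t_0}q\le1/A$ and $\tau-t_0\le C/A$. For large $A$, the event $\Omega_0=\{u_{t_0}\le0.95\}$ has probability at least $0.81$.

Suppose $k=\infty$. Choose $\eta\in(0,0.05]$ such that $a'=0$ on $[1-\eta,1]$. The drift of $u$ is negative on this interval. So on $\Omega_0\cap\{u_\tau>1\}$, the process $\sqrt2B$ oscillates by at least $\eta$ during $[t_0,\tau]$. The probability of this tends to $0$ as $A\to\infty$.

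Suppose $3\le k<\infty$. Choose $C_a$ with $a'(u)\le C_a|u-1|^{k-1}$ for all $u$, and define $z_t\in(0,1/40]$ by
$$z_t^{-(k-2)}=40^{k-2}+(k-2)2^kC_a\frac P\omega e^{-\omega(\tau-t)} .$$
Then $\dot z_t\le-2^kC_aq_tz_t^{k-1}$. Since $\omega=AP^{2/k}$,
$$z_{\tau-r/\omega}\ge c\min\big\{1,\ \omega^{-1/2}A^{k/(2k-4)}e^{r/(k-2)}\big\},\qquad r\ge0,$$
with $c$ independent of $A$ and $P$. Put $N_t=\sqrt2(B_t-B_\tau)$. By Brownian scaling and $\tau-t_0\le C/A$, the event
$$\Omega_1=\{|N_t|\le z_t/2\text{ for all }t\in[t_0,\tau]\}$$
has probability tending to $1$ as $A\to\infty$, uniformly in $P$ and $\tau$.

The process $y=1-u+N$ is differentiable, with $\dot y=u-qa'(u)$. On $\Omega_0\cap\Omega_1$ we have $y_{t_0}\ge3/80>z_{t_0}$. At a first time in $[t_0,\tau]$ with $y=z$, we would have $0<1-u\le2z$, and hence
$$\dot y>-C_aq(2z)^{k-1}\ge\dot z .$$
This is impossible at a first contact. Therefore $1-u_\tau=y_\tau>0$ on $\Omega_0\cap\Omega_1$. ∎

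The converse estimate has to hold for every time profile of the force, because that profile is produced by the coupled system.

**Lemma 5.4** (Fast passage). *Let $k<\infty$. There is $C$ such that, if $P\ge3$, $0\le q\le P$ and $I$ is a time interval of length at most $1$, then*
$$\int_Iq_t\,\mathbf 1_{\{\mu_t(a)<1/2\}}\,dt\le C\,\frac P{R_k(P)} .$$

*Proof.* Choose $M\ge2$ with $a(M)\ge0.7$ and $\mathbb P(\min_{[0,1]}\xi<-M)\le0.03$. If $\mathbb P(u_t\ge M)\ge0.9$, then $\mu_t(a)>1/2$.

For $k=1$, the inequality $\mu_t(a)<1/2$ therefore implies $\mathbb P(|u_t|\le M)\ge0.07$. This gives $\mu_t(a'^2)\ge c$, and (5.3) proves the lemma.

Now let $k\ge3$ and $\delta=P^{-1/k}$, so that $P/R_k(P)=P\delta^2=\delta^{2-k}$.

*Step 1 (One attempt).* We claim that there are $c_0,C_0>0$ with the following property. If $t_2-t_1\le1$ and $\int_{t_1}^{t_2}q\ge C_0\delta^{2-k}$, then from any value $u_{t_1}\ge-M$ the process visits $[M+1,\infty)$ during $[t_1,t_2]$ with probability at least $c_0$.

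Let $\Lambda$ be a large constant, take $C_0=4+4\Lambda$, and let $\bar t$ divide the integral of $q$ into equal halves. An interval of length $\delta^2$ carries at most $\delta^{2-k}$ of this integral, and $\sum_{j\ge0}(2^j\delta)^{2-k}\le2\delta^{2-k}$. So there are $r_\pm\in\{2^j\delta:j\ge0\}$ such that
$$I_-=[\bar t-4r_-^2,\ \bar t-r_-^2]\cap[t_1,t_2],\qquad I_+=[\bar t+r_+^2,\ \bar t+4r_+^2]\cap[t_1,t_2]$$
satisfy
$$\int_{I_\pm}q\ge\Lambda r_\pm^{2-k}.\tag{5.4}$$
Both intervals are nonempty, so $r_\pm\le1$.

Put $Z_t=\sqrt2B_t-(M+1)t$. Require that $Z$ oscillate by at most $1$ on $[t_1,\min I_-]$, by at most $r_\pm$ on $I_\pm$, and that
$$Z_{\bar t}-Z_{\bar t-r_-^2}\ge3r_-,\qquad Z_{\bar t+r_+^2}-Z_{\bar t}\ge2r_+ .$$
These five events are independent. By scaling and $r_\pm\le1$, their intersection has probability at least some $c_0=c_0(M)>0$.

Suppose that they occur and that $u<M+1$ throughout $[t_1,t_2]$. Then $\frac d{dt}(u-Z)\ge qa'(u)\ge0$. In particular $u\ge-M-2$ on $I_-$. On the range $[-M-2,M+1]$ we have $a'(u)\ge c|u-1|^{k-1}$.

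On $I_\pm$, consider the nondecreasing function $y_t=u_t-1-(Z_t-Z_{\min I_\pm})$. Whenever $|y|\ge2r_\pm$ and $u\ge-M-2$, we have $|u-1|\ge|y|/2$, so $\dot y\ge cq|y|^{k-1}$. If this held throughout $I_\pm$, then
$$c\int_{I_\pm}q\le\int_{2r_\pm}^\infty s^{1-k}ds,$$
which contradicts (5.4) for large $\Lambda$.

It follows that $y>-2r_-$ at the end of $I_-$, so that $u-1\ge-3r_-$ at that time. The two increments of $Z$ then give $u-1\ge2r_+$ at the start of $I_+$. Hence $y\ge2r_+$ and $u\ge1$ throughout $I_+$, which was just excluded. This proves the claim.

*Step 2 (Repetition).* Choose $N$ with $(1-c_0)^N\le0.03$. Choose $\Delta\in(0,1]$ such that an Ornstein-Uhlenbeck process started at $M+1$ stays above $M$ for time $\Delta$ with probability at least $0.97$.

Suppose $t-t_1\le\Delta$ and $\int_{t_1}^tq\ge NC_0\delta^{2-k}$. Split $[t_1,t]$ into $N$ intervals to which Step 1 applies. If $u_t<M$, then one of three things happens: $u$ falls below $-M$; or all $N$ attempts start above $-M$ and fail; or $u$ reaches $M+1$ and then falls below $M$. By the Markov property and comparison with the case $q=0$, each has probability at most $0.03$. Hence $\mu_t(a)>1/2$.

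The integral in the lemma is thus at most $NC_0\delta^{2-k}$ over any interval of length $\Delta$. Cover $I$ by $\lceil1/\Delta\rceil$ such intervals. ∎

**Lemma 5.5** (Entropy cost). *For every actuator, $K_t=\mathrm{KL}(\mu_t|\gamma)$ satisfies*
$$\int_0^\tau K_t^2\,dt\le C\Big(1+\tau+\int_0^\tau q_t\,dt\Big).$$

*Proof.* We have $\dot K=-\mathcal I(\mu_t|\gamma)+q_t\,\mu_t(ua'-a'')$ and $K_0=0$. Thus $\int_0^\tau\mathcal I(\mu_t|\gamma)\,dt\le C\int_0^\tau q$.

Let $F_t=\int(\partial_u\mu_t)^2/\mu_t\,du=\mathcal I(\mu_t|\gamma)+2-\mu_t(u^2)$. Stam's inequality [16] states that $\int\mu_t\ln\mu_t\le\frac12\ln\big(F_t/(2\pi e)\big)$. Hence $0\le K_t\le\frac12\ln F_t+\frac12\mu_t(u^2)$, and so $K_t^2\le2F_t+\mu_t(u^4)$.

Finally, $u^3a'$ is bounded, so $\frac d{dt}\mu_t(u^4)\le-\mu_t(u^4)+C(1+q_t)$. Integrating these bounds proves the lemma. ∎

### 5.2. The lower bound

We return to the coupled system and write $p=v_x$. At each time, (3.2) can be read as an ordinary differential equation in $x$:
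$$\nu p_x+mp=w+v+K-g.\tag{5.5}$$
Policy improvement makes its right side nonnegative for $x\le2$.

**Lemma 5.6.** *We have $0\le v\le V\le G\min\{1,e^{(x-2)/2}\}$ and $0\le p\le P:=4G/\nu$.*

*Proof.* Clearly $v^0\ge0$ and $V\le G$. For $x\le2$ we have $h(x,p)\le|p|$, so $Ge^{(x-2)/2}$ is a supersolution of (2.2) on that half-line. This proves the first assertion.

By (5.5), $p\exp(\nu^{-1}\int_0^xm)$ is nondecreasing on $(-\infty,2]$. If $p(\tau,x)<0$ for some $x\le2$, then $p<0$ on $(-\infty,x]$. This contradicts $v\ge0$ and $v(-\infty)=0$.

For $x\ge2$ we have $m=1$ and $K=0$, so $p_\tau=\nu p_{xx}+p_x-p+g'$. At $\tau=0$, $p$ solves the stationary version of this equation. Since $g'\ge0$ and $p(\tau,2)\ge0$, the maximum principle gives $p\ge0$ there too.

Now (5.5) gives $\nu p_x+p\ge-G$, so $(p+G)e^{x/\nu}$ is nondecreasing. Therefore
$$G\ge\int_x^{x+\nu}p\ge(1-e^{-1})\nu\,p(\tau,x)-G\nu,$$
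which yields $p\le4G/\nu$. ∎

Section 5.1 thus applies at every state, with $q=\chi p\in[0,P]$. By (5.2) we have $m(\tau,x)\ge m_0(x)$. Note also that $P/R_k(P)$ is comparable to $\Theta_k(\nu)$.

*Proof of Theorem 5.2(i).* Under the constant policy $\mathcal N(\theta,1)$, the drift is at least $1/2$ and the running cost is $\theta^2/2$. Starting from $0$, we have $\mathbb P(X_t\ge3)\ge1/2$ for $t\ge6$. Hence $V(0)\ge\frac12(Ge^{-6}-\theta^2)\ge2$. The same density in (2.1) gives
$$h(x,p)\ge\tfrac12(p-\theta^2),\qquad p\ge0.\tag{5.6}$$
For fixed $\nu$, Theorem 4.1 and (2.3) give $v^\tau\to V$, so $V'\ge0$. As $V'$ is integrable and uniformly continuous, it attains its maximum. At that point (2.2) gives $h(x,V')=V\le G$, and (5.6) gives $V'\le2G+\theta^2$. ∎

*Proof of Theorem 5.2(ii).* Let $\omega=AR_k(P)$ as in Lemma 5.3, and put $Y(\tau)=1-16\nu\omega\tau$. Suppose that
$$m(t,x)\le-\tfrac1{16}\qquad\text{for }t\le\tau_1,\ x\le Y(t).\tag{5.7}$$
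In this region (5.5) gives $\nu p_x\ge p/16$, so
$$p(t,x)\le P\exp\Big(-\frac{Y(t)-x}{16\nu}\Big).\tag{5.8}$$
If $t\le\tau\le\tau_1$ and $x\le Y(\tau)$, the right side is at most $Pe^{-\omega(\tau-t)}$. Since $\chi(x)=1$, Lemma 5.3 improves the bound in (5.7) to $-1/8$.

We have $|\partial_\tau m|\le C(1+P)$, and $Y$ is decreasing. Hence (5.7) extends beyond $\tau_1$ by a length of time that does not depend on $\tau_1$. It holds for $\tau_1=0$, and therefore for all $\tau_1$.

For $\tau\le1/(32\nu\omega)$ we have $Y(\tau)\ge1/2$. Integrating (5.8) over $x\le0$ gives $v^\tau(0)\le64Ge^{-1/(32\nu)}$. Finally, $1/(32\nu\omega)\ge c\,\Theta_k(\nu)$. ∎

Parts (i) and (ii) give the lower bound in part (iii).

**Remark 5.7.** The lower bound of order $\Theta_\infty$ does not require a degenerate critical point, or monotonicity of $a$. The proof only uses that $a'$ is Schwartz, $|a|\le1$, $a(+\infty)=1$, $a\le-1/2$ on $(-\infty,1]$, and $a'\le0$ on some interval $[1-\eta,1]$. It therefore also covers maps $a$ with a nondegenerate spurious local maximum.

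### 5.3. The matching upper bound

We first show that a state does not revert to the wrong drift once the front has passed it.

**Lemma 5.8.** *For every $x_1<x_*$ there are $A_1,T_1,c_1>0$, independent of $\nu$, with the following property. If $x\le x_1$ and $v^t(x)\ge A_1\nu$, then $m(\tau,x)\ge c_1$ for all $\tau\ge t+T_1$.*

*Proof.* For $x\le x_1$, the function $h(x,\cdot)$ is strictly convex and vanishes at $0$. Its slope is $m_0(x)<0$ at $0$ and tends to $1$ at $+\infty$. Let $\bar p(x)$ be the midpoint between its minimizer and its positive zero. It depends continuously on $\chi(x)\in[\chi(x_1),1]$. So $\bar p$ is bounded and, for some $c_1>0$,
$$h_p(x,\bar p(x))\ge2c_1,\qquad h(x,p)\le-2c_1p\quad\text{for }0\le p\le\bar p(x).$$

Fix $\tau$ and $x\le x_1$. By (5.5), (2.1) and the monotonicity of $b$ in the state,
$$\nu\,\partial_yp(\tau,y)\ge-h(y,p(\tau,y))\ge-h(x,p(\tau,y)),\qquad y\le x .$$
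Thus $\nu\,\partial_yp\ge2c_1p\ge0$ wherever $p\le\bar p(x)$. If $p(\tau,x)<\bar p(x)$, this inequality persists on all of $(-\infty,x]$. Integrating it gives $2c_1v^\tau(x)\le\nu\bar p(x)$.

Take $A_1>\sup\bar p/(2c_1)$. Since $v$ is nondecreasing in time, $v^t(x)\ge A_1\nu$ implies $p(\tau,x)\ge\bar p(x)$ for all $\tau\ge t$.

By one-dimensional comparison, $u^x_\tau$ then dominates the Langevin process with constant force $\chi(x)\bar p(x)$ that starts from $\xi_t$ at time $t$. By (2.3) and Pinsker's inequality, the law of that process converges to $\Gamma_{x,\bar p(x)}$ in total variation, uniformly in $x\le x_1$. The limit has mean drift $h_p(x,\bar p(x))\ge2c_1$, which proves the lemma. ∎

Since $\int_{\mathbb R}p\,dx\le G$, Lemmas 5.5 and 5.6 give, for every bounded interval $I$ of states,
$$\int_0^\tau\!\!\int_IK^2\le C_I(1+\tau),\qquad \int_0^\infty\!\!\int_Iw\le G|I|.\tag{5.9}$$
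The scale $\Theta_k$ enters the upper bound only through the next estimate.

**Lemma 5.9.** *There are $c_2\in(0,1/2]$ and $C$ such that, for every bounded interval $I$, all $0\le\tau_1\le\tau_2$ and all small $\nu$,*
$$\int_{\tau_1}^{\tau_2}\!\!\int_Ip\,\mathbf 1_{\{m<c_2\}}\,dx\,d\tau\le C|I|(\tau_2-\tau_1)+C_I\big(\Theta_k(\nu)+\nu^{1/4}\tau_2\big).$$

*Proof.* We have $m\ge1-2\chi$ and $m\ge\pi_\tau(a)$. So $m<1/2$ implies $\chi>1/4$, $p\le4q$ and $\pi_\tau(a)<1/2$.

*Step 1 (States near or above $x_*$).* For $u\ge\xi$ we have $|a'(u)^2-a'(\xi)^2|\le2\|a''\|_\infty(a(u)-a(\xi))$. By (5.2), on $\{m<1/2\}$,
$$\pi_\tau(a'^2)\ge\gamma(a'^2)-C\big(\pi_\tau(a)-\gamma(a)\big)\ge\gamma(a'^2)-4C(m-m_0).$$
Choose $x_1<x_*$ close to $x_*$ and $c_2$ small. Then $x\ge x_1$ and $m<c_2$ imply $\pi_\tau(a'^2)\ge\gamma(a'^2)/2$. By (5.3), the time integral at each $x\ge x_1$ is at most $C(1+\tau_2-\tau_1)$. This suffices, because $\Theta_k\ge1$.

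*Step 2 (States below $x_1$).* Apply Lemma 5.8, and decrease $c_2$ so that $c_2\le c_1$. The time $\sigma(x)=\inf\{\tau:v^\tau(x)\ge A_1\nu\}\in[0,\infty]$ is nonincreasing in $x$.

At time $\tau$, the states with $\sigma(x)>\tau$ form a half-line on which $\int p\,dx\le A_1\nu$. The states with $\sigma(x)\le\tau-T_1$ have $m\ge c_2$. It remains to treat the interval
$$\Sigma_\tau=\{x\le x_1:\ \tau-T_1<\sigma(x)\le\tau\}.$$
Each state belongs to $\Sigma_\tau$ during a time interval of length at most $T_1$. For $k<\infty$, Lemma 5.4 bounds the remaining contribution by $C|I|\Theta_k(\nu)$.

*Step 3 (The dead zone).* Let $k=\infty$, $\ell=\frac18\nu\ln(1/\nu)$ and $I'=I+[-1,1]$. The times at which $|\Sigma_\tau\cap I'|>\ell$ have total measure at most $T_1|I'|/\ell$. They contribute at most $GT_1|I'|/\ell\le C_I\Theta_\infty(\nu)$.

At any other time at which $\Sigma_\tau$ meets $I$, we have $\Sigma_\tau\subset[y,y+\ell]$, where $y=\inf\Sigma_\tau$. States to the left of $y$ have $\sigma>\tau$, so $v^\tau(y)\le A_1\nu$. Hence $p\le A_1$ at some point of $[y-\nu,y]$. By (5.5), $\nu p_x\le p+w+G+K$. Gronwall's inequality and $e^{\ell/\nu}=\nu^{-1/8}$ give
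$$\begin{aligned}\int_{\Sigma_\tau}p&\le C\ell\,\nu^{-1/8}\Big(1+\frac1\nu\int_{y-\nu}^{y+\ell}(w+G+K)\Big)\\&\le C\nu^{-1/8}\ln\frac1\nu\,\Big[\int_{I'}w+\ell^{1/2}\Big(1+\int_{I'}K^2\Big)\Big].\end{aligned}$$
By (5.9), the integral of this bound over $[0,\tau_2]$ is at most $C_I(\Theta_\infty(\nu)+\nu^{1/4}\tau_2)$. ∎

*Proof of the upper bound in Theorem 5.2(iii).* Let $\nu_j\to0$ and $\tau_j/\Theta_k(\nu_j)\to\infty$. We show that $\|V-v^{\tau_j}\|_\infty\to0$ along a subsequence, where all quantities are computed with $\nu=\nu_j$. If the upper bound failed, the choice $\tau_j=T_{\nu_j}(\varepsilon)/2$ would contradict this.

We regard all functions as functions of $(s,x)\in(0,1)\times\mathbb R$, where $s=\tau/\tau_j$, and we usually omit the index $j$. The functions $v_j$ are bounded and nondecreasing in both variables. Along a subsequence they converge almost everywhere to $\mathsf v=\liminf v_j$, which is also nondecreasing in both variables. By (5.9), we may assume that $K\rightharpoonup\mathsf K$ in $L^2_{\rm loc}$, and $w\to0$ in $L^1_{\rm loc}$. Moreover $\nu p_x=\nu v_{xx}\to0$ in distributions.

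*Step 1 (The limit has no jumps in $x$).* Since $m\ge-1$,
$$c_2p\le mp+2p\,\mathbf 1_{\{m<c_2\}} .$$
By (5.5), $mp\to\mathsf v+\mathsf K-g$ in distributions. By Lemma 5.9, the measures $p\,\mathbf 1_{\{m<c_2\}}\,ds\,dx$ are locally bounded, and each of their weak limits has density at most $C$. Hence $0\le c_2\mathsf v_x\le C+\mathsf K$, so that $\mathsf v_x\in L^2_{\rm loc}$.

*Step 2 (The limit is a supersolution).* We claim that
$$h(x,\mathsf v_x)\le\mathsf v\quad\text{almost everywhere.}\tag{5.10}$$
For $x>2$ we have $h(x,p)=g+p$, and (5.5) gives equality in the limit. On $\{x<2,\ \mathsf v=0\}$ we have $\mathsf v_x=0$ almost everywhere, and $h(x,0)=0$.

By monotonicity, the boundary of $\{\mathsf v>0\}$ meets each line of direction $(1,1)$ at most once, so it is a null set. It therefore suffices to prove (5.10) on a small rectangle $Q=(s_1,s_2)\times(y_1,y_2)$ whose closure lies in the interior of $\{\mathsf v>0,\ x<2,\ x\ne x_*\}$.

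For large $j$ we have $m\ge c_3>0$ on $Q$. If $y_1>x_*$, this follows from $m\ge m_0$. If $y_2<x_*$, it follows from Lemma 5.8, because $\mathsf v(s_0,y_1)>0$ for some $s_0<s_1$ and $\tau_j\to\infty$.

On $Q$, define
$$(\mathcal SF)(x)=\frac1\nu\int_{y_1}^x\exp\Big(-\frac1\nu\int_y^xm\Big)F(y)\,dy,$$
the solution of $\nu z_x+mz=F$ with $z(y_1)=0$. The operator $\mathcal S$ is positive, with norm at most $1/c_3$ on $L^1(Q)$ and on $L^2(Q)$. Since $m\le1$, we also have
$$\int_{Q''}\mathcal SF\ge\frac12\int_{Q'}F\tag{5.11}$$
for $F\ge0$, fixed rectangles $Q'\Subset Q''\subset Q$ and small $\nu$.

Split $p=\hat p+r$, where $\hat p=\mathcal S(v+K)\ge0$. Then $\hat p$ is bounded in $L^2(Q)$, and (5.5) gives
$$0\le r\le Pe^{-c_3(x-y_1)/\nu}+\mathcal Sw .$$
It follows that $r\to0$ and $\mathcal Sr\to0$ in $L^1_{\rm loc}(Q)$. In particular $\hat p\rightharpoonup\mathsf v_x$ in $L^2(Q)$.

Put $\hat{\mathcal I}=\mathcal I(\pi_\tau|\Gamma_{x,\hat p})$. By (2.1), (3.4) and an integration by parts,
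$$\partial_\tau K-\hat p\,\partial_\tau m=-\hat{\mathcal I}+\chi r\big[\pi_\tau(ua'-a'')-\chi\hat p\,\pi_\tau(a'^2)\big]\le-\hat{\mathcal I}+Cr .$$
Differentiating $\nu\hat p_x+m\hat p=v+K$ in $\tau$ therefore gives
$$\mathcal S\hat{\mathcal I}\le-\tau_j^{-1}\partial_s\hat p+\mathcal Sw+C\,\mathcal Sr .$$
The right side tends to $0$ in distributions on $Q$. By (5.11), $\hat{\mathcal I}\to0$ in $L^1_{\rm loc}(Q)$.

Let $D=\mathrm{KL}(\pi_\tau|\Gamma_{x,\hat p})$. By (2.3), $D\le\frac12e^{2\hat p}\hat{\mathcal I}$. As $\hat p$ is bounded in $L^2(Q)$, this shows that $D\to0$ in measure. By (2.1), $D\le2\hat p+K$, so $D$ is bounded in $L^2(Q)$. Hence $D\to0$ in $L^1(Q)$. Using (2.1) once more,
$$h(x,\hat p)=D+m\hat p-K=D+v-\nu\hat p_x\longrightarrow\mathsf v$$
in distributions on $Q$. Convexity of $h(x,\cdot)$ and $\hat p\rightharpoonup\mathsf v_x$ now give (5.10).

*Step 3 (Comparison).* Fix $s\in(0,1)$ such that $U=\mathsf v(s,\cdot)$ is locally absolutely continuous, $h(x,U')\le U$ almost everywhere, and $v_j(s,\cdot)\to U$ almost everywhere. By (5.6), $0\le U'\le2G+\theta^2$.

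Let $U_\eta$ be a mollification of $U$ at scale $\eta=\sqrt\nu$. Jensen's inequality and the bound $|h(x,p)-h(y,p)|\le C(1+|p|)|x-y|$ give
$$\nu U_\eta''+h(x,U_\eta')\le U_\eta+C\sqrt\nu .$$
Comparison for (2.2) yields $V\le U+C\sqrt\nu$.

The functions $v_j(s,\cdot)$ are nondecreasing and $U$ is continuous, so the convergence is locally uniform. In addition, $v_j\ge0$, $U(-\infty)=0$, and $U$ is bounded and nondecreasing. These facts control both tails, and give $\limsup_j\sup_x\big(U-v_j(s,\cdot)\big)\le0$. Since $v_j(s,\cdot)\le v^{\tau_j}\le V$, we conclude that $\|V-v^{\tau_j}\|_\infty\to0$. ∎
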